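\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.1cm]{geometry}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\bn}{\mathbf n}
\newcommand{\bi}{\mathbf i}
\newcommand{\bk}{\mathbf k}
\newcommand{\bv}{\mathbf v}
\newcommand{\be}{\mathbf e}
\newcommand{\bo}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\imd}{\preccurlyeq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Lg}{L}
\DeclareMathOperator{\LL}{LL}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
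\newtheorem{Remark}[Theorem]{Remark}

\title[The Gaussian law of the iterated logarithm for orthomartingales]{An integral test for the Gaussian law of the iterated logarithm for stationary orthomartingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Orthomartingales, random fields, deviation inequalities, law of the iterated logarithm, strong invariance principle.}

\begin{document}

\begin{abstract}
We prove Wichura's law of the iterated logarithm and a strong invariance principle for real, stationary, ergodic orthomartingale differences on $\Z^d$, $d\geq2$, in $\mathbb L^2\log^{d-1}\mathbb L$. The hypothesis is an integral test on one dependence coefficient, satisfied as soon as it decays like $(\log\log m)^{-c}$ with $c>(d-1)/2$. When the coefficient is measured in $\mathbb L^p$, $p>2$, the test is exact: every rate that fails it admits a counterexample which is a bounded function of an i.i.d.\ field. In particular, the orthomartingale form of Hannan's condition does not imply Wichura's law. We show that summability of the physical dependence coefficients in $\mathbb L^p$, $p>2$, does.
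\end{abstract}

\maketitle

\section{Introduction and main results}

A stationary ergodic sequence of square integrable martingale differences obeys the same law of the iterated logarithm as an i.i.d.\ sequence \cite{Stout}. The law and the strong invariance principle extend to sequences satisfying Hannan's condition \cite{Cuny}. For fields, the model result is Wichura's theorem \cite{Wichura}. Put $\Lg x=\max\{1,\log x\}$, $\LL=\Lg\circ\Lg$ and $|\bn|=n_1\cdots n_d$. If $S_\bn$ are the rectangular sums of a centered i.i.d.\ field on $\Z^d$, $d\geq2$, with variance $\sigma^2$ and $\E[X^2(\Lg|X|)^{d-1}/\LL|X|]<\infty$, then
\begin{equation}\label{eq:wichura}
\limsup_{\min\bn\to\infty}\frac{\pm S_\bn}{\sqrt{2d\,|\bn|\LL|\bn|}}=\sigma\quad\text{a.s.}
\end{equation}

In the limit theory of stationary fields, the role of martingales is played by orthomartingales. Giraudo \cite[Theorem 1.13]{G16} proved a deviation inequality for them. In the real square integrable case it reads, for $q>2$,
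\begin{equation}\label{eq:giraudo}
\PP\Big\{\max_{\bi\imd\bn}|S_\bi|>x\sqrt{|\bn|}\Big\}\leq C\int_0^\infty\PP\{|X|>xu\}\min\{u^{q-1},u\}(1+|\log u|)^{d-1}\,\mathrm du .
\end{equation}
He applied it to deviations of order $|\bn|^\alpha$, $\alpha>1/2$. At the scale of the iterated logarithm there is an obstruction. The field $\zeta^1_{i_1}\cdots\zeta^d_{i_d}$ built from independent random signs \cite{WW} has sums of order $|\bn|^{1/2}(\LL|\bn|)^{d/2}$ infinitely often. For this reason the bounded law in \cite{G20} uses the larger normalization $\prod_j\sqrt{n_j\LL n_j}$. This example, however, does not even have a normal limit law. Three questions remain.
\begin{itemize}
\item Orthomartingale differences have a normal limit law when one generator of the action is ergodic \cite{Volny}. For functions of an i.i.d.\ field, the sums converge to a Brownian sheet \cite{VW}. Does \eqref{eq:wichura} hold in these cases?
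\item If not, what rate of dependence separates \eqref{eq:wichura} from the behavior of products?
\item Can \eqref{eq:giraudo} be made to control all rectangles at once?
\end{itemize}
We answer the first question in the negative and the third in the affirmative. The answer to the second is an integral test with critical rate $(\log\log m)^{-(d-1)/2}$.

The idea of the proof is the following. We single out the orthomartingale differences of \emph{range} $m$, whose sums on separated blocks of side $m$ are strong martingale differences. For such a field, all the sides of a rectangle that are longer than $m$ cost together a single factor $\sqrt{\LL|\bn|}$. Each shorter side costs at most $\sqrt{\LL m}$. The loss with respect to \eqref{eq:wichura} is thus at most $(\LL m)^{(d-1)/2}$. We expand a general field into pieces of ranges $m_r$, with $\LL m_r$ of order $2^r$. On a given rectangle only boundedly many pieces come close to their worst case, and this leads to the exact test.

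Subsection~\ref{sub:def} contains the definitions, Subsection~\ref{sub:dev} the deviation inequalities, and Subsection~\ref{sub:lil} the limit theorem and its converse. Section~\ref{sec:app} treats Volterra fields, Hannan's condition and physical dependence. The proofs are in Section~\ref{sec:proofs}.

\subsection{Orthomartingale differences and their range}\label{sub:def}

Throughout, $d\geq2$, $\N=\{1,2,\dots\}$, and random variables are real valued. We write $\imd$ for the coordinatewise order, $[\bo,\bn]=\{\bi:\bo\imd\bi\imd\bn\}$, and $\be_j$ for the unit vectors. Let $(T^\bi)_{\bi\in\Z^d}$ be a measure preserving action on $(\Omega,\F,\PP)$, with generators $T_j=T^{\be_j}$. Set
\[
S_\bn(f)=\sum_{\bi\in[\bo,\bn]}f\circ T^\bi,\qquad a_\bn=\sqrt{|\bn|\LL|\bn|},\qquad \bn\in\N^d.
\]
We fix $d$ filtrations $(\F^{(j)}_s)_{s\in\Z}$ such that $T^{-\bi}\F^{(j)}_s=\F^{(j)}_{s+i_j}$, and write $\E^{(j)}_s=\E[\,\cdot\mid\F^{(j)}_s]$. They are \emph{commuting} if these operators commute. We assume this only where it is stated.

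In the \emph{Bernoulli setting}, $\Omega$ is a product space with i.i.d.\ coordinates $(\eps_\bi)_{\bi\in\Z^d}$, $T$ is the shift, and $\F^{(j)}_s=\sigma(\eps_\bi:i_j\leq s)$.

\begin{Definition}
An integrable $X$ is an orthomartingale difference if $\E^{(j)}_0X=X$ and $\E^{(j)}_{-1}X=0$ for all $j$. It has range $m\in\N$ if moreover
\[
\E[X\mid\W_m]=0,\qquad\text{where }\W_m=\F^{(1)}_{-m}\vee\dots\vee\F^{(d)}_{-m}.
\]
By convention, every orthomartingale difference has range $\infty$.
\end{Definition}

Range $1$ corresponds to the strong martingales of Cairoli and Walsh \cite{CW}, and range $m$ implies range $m+1$. A finite range is a condition on one conditional mean and does not entail $m$-dependence.

For $p>2$, let $\varphi_p(t)=t^p$, and let $\varphi_2(t)=t^2(1+\log^+t)^{d-1}$. Put
\[
\norm f_{(p)}=\inf\{x>0:\E\varphi_p(|f|/x)\leq1\}.
\]
This is the norm of $\mathbb L^p$ if $p>2$, and of $\mathbb L^2\log^{d-1}\mathbb L$ if $p=2$.

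\begin{Definition}
For an orthomartingale difference $X$ and $2\leq p<\infty$, let
\[
\theta_p(m)=\inf\big\{\norm{X-Y}_{(p)}: Y\text{ is a bounded orthomartingale difference of range }m\big\}.
\]
\end{Definition}

In the two most common settings, this is an explicit projective coefficient.

\begin{Lemma}\label{lem:theta}
Let $X$ be an orthomartingale difference with $\norm X_{(p)}<\infty$. In the Bernoulli setting, and for arbitrary commuting filtrations when $d=2$,
\[
\theta_p(m)=\big\lVert\E[X\mid\W_m]\big\rVert_{(p)}.
\]
In the Bernoulli setting, this is at most $\norm{X-X^{[m]}}_{(p)}$, where $X^{[m]}=\E[X\mid\eps_\bi,\norm\bi_\infty<m]$.
\end{Lemma}

\subsection{Deviation inequalities over all rectangles}\label{sub:dev}

Let $n_{(1)}\leq\dots\leq n_{(d)}$ be the ordered coordinates of $\bn$, and put
\[
b_\bn(m)=a_\bn\prod_{j<d\,:\ n_{(j)}\leq m}\sqrt{\LL n_{(j)}} .
\]

\begin{Theorem}\label{thm:range}
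Let $q>2$, and let $m$ be a power of two or $\infty$. For every orthomartingale difference $Y$ of range $m$ and every $x>0$,
\[
\PP\Big\{\sup_{\bn\in\N^d}\frac{|S_\bn(Y)|}{b_\bn(m)}>x\Big\}\leq C\int_0^\infty\PP\{|Y|>xu\}\min\{u^{q-1},u\}(1+\log^+u)^{d-1}\,\mathrm du,
\]
where $C$ depends only on $d$ and $q$.
\end{Theorem}

Up to the constant, the right-hand side is no larger than that of \eqref{eq:giraudo}. What matters below is that $C$ does not depend on $m$. Incidentally, the case $m=\infty$ lowers the assumption $\mathbb L^2\log^{2(d-1)}\mathbb L$ of \cite[Theorem 2.3]{G20} to $\mathbb L^2\log^{d-1}\mathbb L$.

For $p\geq2$ and $0<\gamma\leq(d-1)/2$, define
\[
\mathcal N_{p,\gamma}(X)=\norm X_{(p)}+\Big(\sum_{m\geq1}\frac{(\LL m)^{p\gamma-1}}{m\Lg m}\,\theta_p(m)^p\Big)^{1/p},\qquad \mathcal N_p=\mathcal N_{p,(d-1)/2}.
\]

\begin{Theorem}\label{thm:max}
Let $p\geq2$ and $0<\gamma\leq(d-1)/2$. There is $C=C(d,p,\gamma)$ such that, for every orthomartingale difference $X$ and every $x>0$,
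\[
\PP\Big\{\sup_{\bn\in\N^d}\frac{|S_\bn(X)|}{|\bn|^{1/2}(\LL|\bn|)^{d/2-\gamma}}>x\Big\}\leq C\,x^{-p}\mathcal N_{p,\gamma}(X)^p .
\]
\end{Theorem}

For $\gamma=(d-1)/2$ the normalization is $a_\bn$. As $\gamma\to0$ it approaches that of products.

\subsection{The law of the iterated logarithm and its optimality}\label{sub:lil}

\begin{Definition}
A function $f$ satisfies the strong invariance principle with constant $\sigma\geq0$ if an extension of $\Omega$ carries i.i.d.\ standard normal variables $(g_\bi)_{\bi\in\N^d}$ such that
\[
\lim_{\min\bn\to\infty}\frac1{a_\bn}\max_{\bk\in[\bo,\bn]}\Big|S_\bk(f)-\sigma\sum_{\bi\in[\bo,\bk]}g_\bi\Big|=0\quad\text{a.s.}
\]
\end{Definition}

Wichura's results for $(g_\bi)$ then give \eqref{eq:wichura} for $S_\bn(f)$, as well as its functional version. Our main result is the following.

\begin{Theorem}\label{thm:main}
Let $T$ be ergodic and $p\geq2$. Let $X$ be an orthomartingale difference such that $\norm X_{(p)}<\infty$ and
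\begin{equation}\label{eq:test}
\sum_{m\geq1}\frac{(\LL m)^{p(d-1)/2-1}}{m\Lg m}\,\theta_p(m)^p<\infty .
\end{equation}
Then $X$ satisfies the strong invariance principle, and hence \eqref{eq:wichura}, with $\sigma=\norm X_2$.
\end{Theorem}

Condition \eqref{eq:test} holds if $\theta_p(m)=O((\LL m)^{-c})$ for some $c>(d-1)/2$. The generators need not be ergodic, and the shape of the rectangles is not restricted. For $p>2$, the series in Theorems~\ref{thm:max} and~\ref{thm:main} cannot be replaced by any weaker condition on the rate.

\begin{Theorem}\label{thm:opt}
Let $p>2$ and $0<\gamma\leq(d-1)/2$. Let $(\vartheta_m)$ be positive and non-increasing, with
\[
\sum_{m\geq1}\frac{(\LL m)^{p\gamma-1}}{m\Lg m}\,\vartheta_m^p=\infty .
\]
There is a bounded orthomartingale difference $X$, in a Bernoulli setting, such that
\[
\theta_p(m)\leq\norm{X-X^{[m]}}_p\leq\vartheta_m\ \text{ for all }m,\qquad
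\limsup_{\min\bn\to\infty}\frac{|S_\bn(X)|}{|\bn|^{1/2}(\LL|\bn|)^{d/2-\gamma}}=\infty\ \text{ a.s.}
\]
The upper limit is already infinite along the rectangles with $\max\bn\leq2\min\bn$.
\end{Theorem}

\begin{Remark}
For $p=2$, Theorem~\ref{thm:opt} shows that the rate $(\LL m)^{-(d-1)/2}$ is insufficient, so the critical exponent is the same. We do not prove that the test is exact at this endpoint. The moment assumption for $p=2$ exceeds Wichura's by a factor $\LL|X|$.
\end{Remark}

\begin{Remark}
The closest earlier results with the normalization $a_\bn$ seem to be the following. Jiang \cite{Jiang} studied the limit points for a class of two-parameter martingales. Giraudo \cite{G19} proved a bounded law for functions of i.i.d.\ fields, under a polynomially weighted condition on their finite window approximations. The strong invariance principles of \cite{BM,BS} require more than two moments, at least polynomial decay of dependence, and rectangles that are not too thin. In exchange they give polynomially smaller errors, which we do not pursue. See also \cite{BK} for recent work on strong approximation of dependent fields. A qualitative projective condition for a normal limit law when $d=2$ appears in \cite[Proposition 4]{GLV}.
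\end{Remark}

\section{Applications}\label{sec:app}

\subsection{A Volterra field}

Let $d=2$, let the $\eps_\bi$ be i.i.d.\ standard normal, and let
\[
X=\sum_{s,t\geq1}c_{s,t}\,\eps_{(-s,0)}\eps_{(0,-t)},\qquad\sum_{s,t}c_{s,t}^2<\infty .
\]
This is an orthomartingale difference, and $\E[X\mid\W_m]$ is the part of the series with $s,t\geq m$. All moments are equivalent on the second Gaussian chaos. By Lemma~\ref{lem:theta} and Theorem~\ref{thm:main} with $p=2$, the strong invariance principle holds as soon as
\[
\sum_{s,t\geq1}c_{s,t}^2\LL\min\{s,t\}<\infty .
\]

\subsection{Hannan's condition}

For commuting filtrations, let $P=\prod_j(\E^{(j)}_0-\E^{(j)}_{-1})$. Hannan's condition for fields \cite{VW} asks that
\begin{equation}\label{eq:hannan}
f=\sum_{\bk\in\Z^d}X_\bk\circ T^\bk,
\end{equation}
where the orthomartingale differences $X_\bk=P(f\circ T^{-\bk})$ satisfy $\sum_\bk\norm{X_\bk}_2<\infty$. For the fields of Theorem~\ref{thm:opt}, the series has a single, bounded term. Hence Cuny's one-dimensional theorem \cite[Corollary 2.12]{Cuny} has no direct analogue with the normalization $a_\bn$, even if $\mathbb L^2$ is replaced by $\mathbb L^\infty$. The following version does hold.

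\begin{Theorem}\label{thm:hannan}
Let $T$ be ergodic and $p\geq2$. Suppose that \eqref{eq:hannan} holds with orthomartingale differences $X_\bk$ such that $\sum_\bk\mathcal N_p(X_\bk)<\infty$. Then $f$ satisfies the strong invariance principle with $\sigma=\norm{\sum_\bk X_\bk}_2$.
\end{Theorem}

This covers the linear fields with absolutely summable coefficients whose innovations satisfy the assumptions of Theorem~\ref{thm:main}.

\subsection{Physical dependence}

In the Bernoulli setting, let $f^{*\bk}$ be obtained from $f$ by replacing $\eps_\bk$ with an independent copy, and let $\delta_{\bk,p}=\norm{f-f^{*\bk}}_p$. El Machkouri, Voln\'y and Wu \cite{EVW} proved central limit theorems when these coefficients are summable. In contrast with Hannan's condition, this assumption needs no additional rate.

\begin{Theorem}\label{thm:wu}
In the Bernoulli setting, let $p>2$ and let $f\in\mathbb L^p$ be centered, with $\sum_\bk\delta_{\bk,p}<\infty$. Then $f$ satisfies the strong invariance principle with $\sigma=\lim_{\min\bn\to\infty}|\bn|^{-1/2}\norm{S_\bn(f)}_2$.
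\end{Theorem}

\section{Proofs}\label{sec:proofs}

We use the notation
\[
M(f)=\sup_{\bn\in\N^d}\frac{|S_\bn(f)|}{a_\bn},\qquad\Lambda(f)=\limsup_{\min\bn\to\infty}\frac{|S_\bn(f)|}{a_\bn}.
\]
A point is \emph{dyadic} if its coordinates are powers of two. Since $\exp(\LL x)\geq\Lg x$,
\begin{equation}\label{eq:sum}
\sum_{\bn\in\N^d\text{ dyadic}}\exp\big(-(d+1)\LL|\bn|\big)<\infty .
\end{equation}

\subsection{Proofs of Lemma~\ref{lem:theta} and Theorem~\ref{thm:range}}

\begin{proof}[Proof of Lemma~\ref{lem:theta}]
If $Y$ has range $m$, then $\E[X\mid\W_m]=\E[X-Y\mid\W_m]$. Hence $\theta_p(m)\geq\norm{\E[X\mid\W_m]}_{(p)}$.

For the converse, we claim that $\E[\,\cdot\mid\W_m]$ commutes with $\E^{(j)}_s$ for $s\geq-m$. This is clear in the Bernoulli setting. If $d=2$, let $h_1,h_2$ be bounded, with $h_j$ measurable for $\F^{(j)}_{-m}$. Then $\E^{(1)}_s[h_1h_2]=h_1\E^{(1)}_sh_2$ is $\W_m$-measurable. So the self-adjoint operator $\E^{(1)}_s$ preserves $\mathbb L^2(\W_m)$ and commutes with the projection on it. The case $j=2$ is symmetric.

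It follows that $\Pi=(\mathrm{Id}-\E[\,\cdot\mid\W_m])P$ maps bounded functions to bounded orthomartingale differences of range $m$. It is continuous for $\norm\cdot_{(p)}$, and $\Pi X=X-\E[X\mid\W_m]$. Applying it to truncations of $X$ gives the equality. The last assertion holds because $X^{[m]}$ is centered and independent of $\W_m$.
\end{proof}

We turn to Theorem~\ref{thm:range}. Composing tail inequalities is the method of \cite{G16}. The reduction to dyadic points and the use of the maximal ergodic theorem follow \cite{G20}. For $q>2$ and an integer $k\geq0$, let
\[
\psi_{q,k}(t)=\min\{t^q,t^2\}(1+\log^+t)^k .
\]
The function $\psi_{q,k}(t)/t^2$ is non-decreasing, $\psi_{q,k}(2t)\leq C\psi_{q,k}(t)$, and $\psi_{q,k}'(t)$ is comparable to $\psi_{q,k}(t)/t$. For non-negative random variables, we write $U\lhd_kV$ if, for every $q>2$,
\[
\PP\{U>x\}\leq C\,\E\psi_{q,k}(V/x)\qquad(x>0),
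\]
with $C$ depending only on $q$, $k$ and $d$. Theorem~\ref{thm:range} says that $\sup_\bn|S_\bn(Y)|/b_\bn(m)\lhd_{d-1}|Y|$.

\begin{Lemma}\label{lem:tails}
Let $\psi=\psi_{q,k}$.
\begin{enumerate}
\item If $U\lhd_kV$ and $V\lhd_lW$, then $U\lhd_{k+l+1}W$.
\item For $W\geq0$ and any $\sigma$-algebra $\mathcal G$, $\E\psi(\E[W^2\mid\mathcal G]^{1/2})\leq C\,\E\psi(W)$.
\item If $\xi_1,\dots,\xi_N$ are identically distributed martingale differences, then
\[
\E\psi\Big(N^{-1/2}\max_{s\leq N}|\xi_1+\dots+\xi_s|\Big)\leq C\,\E\psi(|\xi_1|).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) Write $\E\psi_{q,k}(V/x)$ as an integral of the tail of $V$, and use $V\lhd_lW$ with exponent $q+1$. It remains to check that
\[
\int_0^\infty\psi_{q,k}(s)\psi_{q+1,l}(t/s)\frac{\mathrm ds}s\leq C\psi_{q,k+l+1}(t).
\]
Let $h_{q,k}(u)=e^{-2u}\psi_{q,k}(e^u)$. It equals $e^{(q-2)u}$ for $u\leq0$ and $(1+u)^k$ for $u\geq0$. We have to prove that $\int h_{q,k}(u)h_{q+1,l}(v-u)\,\mathrm du\leq Ch_{q,k+l+1}(v)$. For $v\leq0$, use $h_{q,k}(u)\leq Ce^{(q-2)u}$ and the integrability of $h_{q+1,l}(w)e^{-(q-2)w}$. For $v>0$, the ranges $u<0$, $0\leq u\leq v$ and $u>v$ contribute at most $C(1+v)^l$, $(1+v)^{k+l+1}$ and $C(1+v)^k$.

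(2) The function $\Psi(t)=\int_0^t\psi(\sqrt s)s^{-1}\mathrm ds$ is convex, and $\psi(t/\sqrt2)\leq\Psi(t^2)\leq\psi(t)$. Apply Jensen's inequality.

(3) Apply the Burkholder--Davis--Gundy inequality \cite[Theorem 15.1]{Burkholder} to the convex function of moderate growth $t\mapsto\Psi(t^2)$. It bounds the left-hand side by $C\,\E\Psi(N^{-1}\sum\xi_s^2)\leq C\,\E\Psi(\xi_1^2)$.
\end{proof}

The first inequality below is due to Bercu and Touati \cite{BT}. The second combines it with the good-$\lambda$ argument of \cite{Burkholder}.

\begin{Lemma}\label{lem:exp}
Let $\Sigma_s=\xi_1+\dots+\xi_s$ be a square integrable martingale for $(\mathcal G_s)$, with $\Sigma_0=0$, and let $V_s=\sum_{i\leq s}(\xi_i^2+\E[\xi_i^2\mid\mathcal G_{i-1}])$. For $t,v>0$,
\begin{equation}\label{eq:BT}
\PP\{|\Sigma_N|>t,\ V_N\leq v^2\}\leq2e^{-t^2/(2v^2)}.
\end{equation}
If $v\leq t$, then
\begin{equation}\label{eq:goodlambda}
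\PP\{|\Sigma_N|>3t,\ V_N\leq v^2\}\leq2e^{-t^2/(2v^2)}\,\PP\Big\{\max_{s\leq N}|\Sigma_s|>t\Big\}.
\end{equation}
\end{Lemma}

\begin{proof}
Since $e^{u-u^2/2}\leq1+u+u^2/2$, the process $Z_s=\exp(\lambda\Sigma_s-\lambda^2V_s/2)$ is a supermartingale. The choices $\lambda=\pm t/v^2$ give \eqref{eq:BT}. Let $\rho$ be the first $s$ with $|\Sigma_s|>t$. Then $\E[\ind_{\rho\leq N}Z_N/Z_\rho]\leq\PP\{\rho\leq N\}$. On the event in \eqref{eq:goodlambda} we have $\rho\leq N$ and $|\Sigma_\rho|\leq t+v\leq2t$, so $|\Sigma_N-\Sigma_\rho|>t$. The same choices of $\lambda$ give \eqref{eq:goodlambda}.
\end{proof}

Let $\widetilde T$ be a measure preserving action of $\Z^\nu$. A \emph{lexicographic filtration} is a family $\M_\bi=\widetilde T^{-\bi}\M_{\mathbf 0}$ which is non-decreasing for the lexicographic order. A \emph{lexicographic difference} is an integrable, $\M_{\mathbf 0}$-measurable $D$ with $\E[D\mid\M_{-\be_\nu}]=0$. Finitely many variables $D\circ\widetilde T^\bi$, listed in lexicographic order, are martingale differences. We take $\M_{\bi-\be_\nu}$ as the past of the term of index $\bi$, so that its conditional variance is $\E[D^2\mid\M_{-\be_\nu}]\circ\widetilde T^\bi$.

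\begin{Lemma}\label{lem:family}
Let $1\leq\nu,d'\leq d$, and let $\bn$ run over a set of dyadic points of $\N^{d'}$. For each $\bn$, let $\bk(\bn)\in\N^\nu$ and let $D_\bn$ be a lexicographic difference, for the same filtration, with $|D_\bn|\leq W$. Then
\[
\sup_\bn\frac1{\sqrt{|\bk(\bn)|\LL|\bn|}}\Big|\sum_{\bi\in[\bo,\bk(\bn)]}D_\bn\circ\widetilde T^\bi\Big|\ \lhd_{\nu-1}\ W .
\]
\end{Lemma}

\begin{proof}
We may assume $W\in\mathbb L^2$. Let $U=W^2+\E[W^2\mid\M_{-\be_\nu}]$, and let $U^*$ be the supremum of the averages of $U\circ\widetilde T^\bi$ over the rectangles $[\bo,\bk]$. The one-dimensional ergodic maximal operator $A^*$ satisfies
\[
\PP\{A^*(V^2)>x^2\}\leq2x^{-2}\,\E[V^2\ind_{V^2>x^2/2}],
\]
so $A^*(V^2)^{1/2}\lhd_0|V|$. Now $U^*$ is dominated by a composition of $\nu$ such operators applied to $U$. Parts (1) and (2) of Lemma~\ref{lem:tails} give $\sqrt{U^*}\lhd_{\nu-1}W$.

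Let $\delta^2=1/(18(d+1))$. Fix $\bn$ and put $N=|\bk(\bn)|$. Apply \eqref{eq:goodlambda} with $3t=x\sqrt{N\LL|\bn|}$ and $v=\delta x\sqrt N$, and bound its last factor by Lemma~\ref{lem:tails}(3). The probability that $U^*\leq\delta^2x^2$ and the term of index $\bn$ in the supremum exceeds $x$ is then at most
\[
C\exp(-(d+1)\LL|\bn|)\,\E\psi_{q,0}(W/x).
\]
Sum over $\bn$ using \eqref{eq:sum}, and add $\PP\{U^*>\delta^2x^2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
\emph{Step 1: dyadic points, arbitrary range.} Let $I\subset\{1,\dots,d\}$, and let $Z$ be a martingale difference in each direction $j\in I$. Denote by $S^I_\bn(Z)$ the rectangular sum in the directions of $I$ only, and put
\[
W_I(Z)=\sup_{\bn\in\N^I\text{ dyadic}}\frac{|S^I_\bn(Z)|}{\prod_{j\in I}\sqrt{n_j\LL n_j}},\qquad W_\emptyset(Z)=|Z|.
\]
We claim that, for $I\neq\emptyset$,
\begin{equation}\label{eq:ortho}
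W_I(Z)\lhd_{\#I-1}|Z|.
\end{equation}
Fix $j\in I$ and consider the $\bn$ whose largest coordinate is $n_j$. For them, $\LL|\bn|\leq C\LL n_j$. The normalized sums in the directions of $I\setminus\{j\}$ are martingale differences in direction $j$, and are bounded by $W_{I\setminus\{j\}}(Z)$. By Lemma~\ref{lem:family} with $\nu=1$, this part of the supremum is $\lhd_0W_{I\setminus\{j\}}(Z)$. Induction and Lemma~\ref{lem:tails}(1) prove \eqref{eq:ortho}.

\emph{Step 2: dyadic points, range $m$.} Classify the dyadic $\bn\in\N^d$ according to $J=\{j:n_j>m\}$, and let $I$ be the complement of $J$. If $J=\emptyset$, then $b_\bn(m)\geq\prod_j\sqrt{n_j\LL n_j}$ and \eqref{eq:ortho} applies.

Suppose that $\nu=\#J\geq1$. Then $b_\bn(m)=a_\bn\prod_{j\in I}\sqrt{\LL n_j}$, and $2m$ divides $n_j$ for $j\in J$. Regard $\Z^J$ as a subgroup of $\Z^d$, and set
\[
Z=m^{-\nu/2}\sum_{\bi\in\{1,\dots,m\}^J}Y\circ T^\bi,\qquad D_\bn=\frac{S^I_\bn(Z)}{\prod_{j\in I}\sqrt{n_j\LL n_j}},\qquad\widetilde T^\bk=T^{2m\bk}\quad(\bk\in\Z^J).
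\]
Grouping the blocks of side $m$ according to parity gives
\begin{equation}\label{eq:parity}
\frac{S_\bn(Y)}{b_\bn(m)}=\Big(\LL|\bn|\prod_{j\in J}\frac{n_j}m\Big)^{-1/2}\sum_{\pi\in\{0,1\}^J}\Big(\sum_{\substack{0\leq k_j<n_j/(2m)\\ j\in J}}D_\bn\circ\widetilde T^\bk\Big)\circ T^{m\pi}.
\end{equation}
Let $\mathcal G=\bigvee_{j\in J}\F^{(j)}_{-m}$. Every term $Y\circ T^\bi$ of $D_\bn$ has $i_j\geq1$ for $j\in J$, so that $\mathcal G\subset T^{-\bi}\W_m$. Hence $\E[D_\bn\mid\mathcal G]=0$. If $\bk$ is lexicographically negative, then $k_j\leq-1$ for some $j\in J$, and every $D_{\bn'}\circ\widetilde T^\bk$ is $\F^{(j)}_{-m}$-measurable. Thus the $D_\bn$ are lexicographic differences for the filtration that they generate together under $\widetilde T$.

By Lemma~\ref{lem:family} and stationarity, the supremum of the absolute value of \eqref{eq:parity} is $\lhd_{\nu-1}W_I(Z)$. By \eqref{eq:ortho} and Lemma~\ref{lem:tails}(1), it is $\lhd_{d-1}|Z|$. Lemma~\ref{lem:tails}(3), applied in each direction of $J$, gives
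\[
\E\psi_{q,d-1}(|Z|/x)\leq C\,\E\psi_{q,d-1}(|Y|/x),
\]
with $C$ independent of $m$. We have shown that $G:=\sup_{\bn\text{ dyadic}}|S_\bn(Y)|/b_\bn(m)\lhd_{d-1}|Y|$.

\emph{Step 3: all points.} Let $\bar\bn$ be the smallest dyadic point above $\bn$. Since $n_j\leq m$ if and only if $\bar n_j\leq m$, we have $b_{\bar\bn}(m)\leq Cb_\bn(m)$. Moreover $S_\bn(Y)=\E^{(1)}_{n_1}\cdots\E^{(d)}_{n_d}S_{\bar\bn}(Y)$. So the full supremum is at most $C\,\mathsf D_1\cdots\mathsf D_dG$, where $\mathsf D_jh=\sup_s\E^{(j)}_sh$. By Doob's inequality,
\[
\PP\{\mathsf D_jh>2x\}\leq x^{-1}\E(h-x)^+=\int_1^\infty\PP\{h>xs\}\,\mathrm ds .
\]
As $\psi_{q,k}(t/s)\leq s^{-2}\psi_{q,k}(t)$ for $s\geq1$, the relation $h\lhd_{d-1}|Y|$ passes from $h$ to $\mathsf D_jh$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:max}}

Let $m_r=2^{2^{2^r}}$ for $r\geq0$, and $m_{-1}=0$. Then $c2^r\leq\LL m_r\leq2^r$. The sum of $(\LL m)^{p\gamma-1}/(m\Lg m)$ over $m_{r-1}<m\leq m_r$ is comparable to $2^{rp\gamma}$. Hence, for every non-increasing sequence $\vartheta_m\geq0$,
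\begin{equation}\label{eq:condense}
c\sum_{r\geq0}(2^{r\gamma}\vartheta_{m_r})^p\leq\sum_{m\geq1}\frac{(\LL m)^{p\gamma-1}}{m\Lg m}\vartheta_m^p\leq C\vartheta_1^p+C\sum_{r\geq0}(2^{r\gamma}\vartheta_{m_r})^p .
\end{equation}

Assume that $0<\mathcal N_{p,\gamma}(X)<\infty$. Choose bounded orthomartingale differences $Y_r$ of range $m_r$ with
\[
\norm{X-Y_r}_{(p)}\leq\theta_p(m_r)+2^{-r(\gamma+1)}\norm X_{(p)}.
\]
Let $Z_0=Y_0$ and $Z_r=Y_r-Y_{r-1}$. Then $Z_r$ has range $m_r$, and by \eqref{eq:condense},
\begin{equation}\label{eq:pieces}
\sum_{r\geq0}\big(2^{r\gamma}\norm{Z_r}_{(p)}\big)^p\leq C\,\mathcal N_{p,\gamma}(X)^p .
\end{equation}
In particular $X=\sum_rZ_r$ almost surely.

Put $\eta_r=2^{r\gamma}\sup_\bn|S_\bn(Z_r)|/b_\bn(m_r)$. We have $\psi_{p+1,d-1}\leq C\varphi_p$, and $\E\varphi_p(|Z|/x)\leq(\norm Z_{(p)}/x)^p$ for $x\geq\norm Z_{(p)}$. Theorem~\ref{thm:range} therefore gives, for all $x>0$,
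\begin{equation}\label{eq:eta}
\PP\{\eta_r>x\}\leq Cx^{-p}\big(2^{r\gamma}\norm{Z_r}_{(p)}\big)^p .
\end{equation}

Fix $\bn$, and let $s$ be the least $r\geq0$ with $n_{(d-1)}\leq m_r$. Then $2^s\leq C\LL|\bn|$. For $r\geq s$ we have $b_\bn(m_r)\leq a_\bn2^{s(d-1)/2}$. For $r<s$, the product defining $b_\bn(m_r)$ has at most $d-2$ factors, so $b_\bn(m_r)\leq a_\bn2^{r(d-2)/2}$. Since $0<\gamma\leq(d-1)/2$,
\[
\sum_{r\geq0}2^{-r\gamma}b_\bn(m_r)\leq a_\bn2^{s((d-1)/2-\gamma)}\Big(\sum_{r<s}2^{-r/2}+\sum_{r\geq s}2^{-(r-s)\gamma}\Big)\leq C|\bn|^{1/2}(\LL|\bn|)^{d/2-\gamma}.
\]
The supremum in the theorem is thus at most $C\sup_r\eta_r$. A union bound, \eqref{eq:eta} and \eqref{eq:pieces} complete the proof. \qed

\medskip
Take $\gamma=(d-1)/2$ and integrate the tails. The same argument applies to $X-Y_r=\sum_{r'>r}Z_{r'}$. So, if $\mathcal N_p(X)<\infty$,
\begin{equation}\label{eq:approx}
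\E M(X)\leq C\,\mathcal N_p(X),\qquad\E M(X-Y_r)+\norm{X-Y_r}_2\longrightarrow0 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

In view of \eqref{eq:approx}, it is enough to prove the following proposition.

\begin{Proposition}\label{prop:coupling}
Let $T$ be ergodic and $M(f)<\infty$ a.s. Suppose that there are bounded orthomartingale differences $Y_l$, each of finite range, such that $\Lambda(f-Y_l)\to0$ in probability and $\norm{Y_l}_2\to\sigma$. Then $f$ satisfies the strong invariance principle with constant $\sigma$.
\end{Proposition}

We first record a chaining bound.

\begin{Lemma}\label{lem:chain}
Let $0<\alpha\leq1$, $y>0$, and let $E$ be an event. Suppose that the variables $(\zeta_\bi)_{\bi\in[\bo,\bn]}$ satisfy, for all non-empty $A\subset[\bo,\bn]$, all deterministic signs and all $t>0$,
\begin{equation}\label{eq:subg}
\PP\Big(E\cap\Big\{\Big|\sum_{\bi\in A}\pm\zeta_\bi\Big|>t\Big\}\Big)\leq2\exp\Big(-\frac{t^2}{2y^2|\bn|^{1-\alpha}(\#A)^\alpha}\Big).
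\end{equation}
Let $\Sigma_\bk=\sum_{\bi\in[\bo,\bk]}\zeta_\bi$, an empty sum being $0$. There is $C=C(d,\alpha)$ such that, for $0<\delta\leq1$ and $u\geq1$,
\[
\PP\Big(E\cap\Big\{\max_{(1-\delta)\bn\imd\bk\imd\bn}|\Sigma_\bk-\Sigma_\bn|>Cuy\,\delta^{\alpha/2}\sqrt{|\bn|}\Big\}\Big)\leq2e^{-u^2}.
\]
If $Y$ is a bounded orthomartingale difference of range $m$, then $\zeta_\bi=Y\circ T^\bi$ satisfies \eqref{eq:subg} with $E=\Omega$, $\alpha=1$ and any $y\geq m^{d/2}\norm Y_\infty$.
\end{Lemma}

\begin{proof}
The symmetric difference of $[\bo,\bk]$ and $[\bo,\bk']$ has at most $|\bn|\sum_j|k_j-k'_j|/n_j$ points. So $\ind_E\Sigma_\bk$ has subgaussian increments for the metric
\[
y\sqrt{|\bn|}\Big(\sum_j|k_j-k'_j|/n_j\Big)^{\alpha/2}.
\]
The diameter and the entropy integral of the index set are at most $Cy\,\delta^{\alpha/2}\sqrt{|\bn|}$. The first claim is now the tail form of Dudley's inequality \cite[Theorem 8.1.6]{Vershynin}.

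For the second, split $A$ into its $m^d$ classes modulo $m\Z^d$. If $\bi'$ precedes $\bi$ lexicographically in the same class, then $i_j'\leq i_j-m$ for some $j$, so $Y\circ T^{\bi'}$ is $T^{-\bi}\W_m$-measurable. Each class thus gives a martingale. The inequalities of H\"older and Azuma--Hoeffding bound the Laplace transform of the signed sum by $\exp(\lambda^2m^d\norm Y_\infty^2\#A/2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
In this proof $C$ depends only on $d$.

\emph{Step 1: regions, boxes and cells.} Put $\sigma_l=\norm{Y_l}_2$. Passing to a subsequence, we assume that, for $l\geq1$,
\[
|\sigma_l-\sigma|\leq2^{-l},\qquad\PP\{\Lambda(f-Y_l)\geq2^{-l}\}<2^{-l}.
\]
Let $Y_l$ have range $\mu_l$, and let $y_l=\mu_l^{d/2}\norm{Y_l}_\infty+\sigma+1$. Choose $\delta_l$ and $K_l$ so that $1/\delta_l$ and $K_l$ are powers of two, and
\[
y_l^2\delta_l\leq4^{-l},\qquad K_l\geq d\mu_l/\delta_l .
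\]
Let $N_1<N_2<\cdots$ be powers of two with $N_l\geq K_l/\delta_l$. They will be specified in Step 4. Define the regions
\[
A_l=\{\bi\in\N^d:N_l<\min\bi\leq N_{l+1}\}.
\]

Cut each interval $(2^s,2^{s+1}]$ with $2^s\geq N_l$ into $1/\delta_l$ equal intervals. An \emph{$l$-box} is a product of $d$ such intervals, and $\Gamma_l$ is the set of upper corners of the $l$-boxes. The region $A_l$ is a union of $l$-boxes. By a \emph{box} we mean an $l$-box contained in $A_l$, for some $l$.

Each box of $A_l$ is a union of \emph{cells} $Q=K_l\bk+\{1,\dots,K_l\}^d$. The \emph{core} of $Q$ is $Q^\circ=K_l\bk+\{\mu_l,\dots,K_l\}^d$. It misses at most a proportion $\delta_l$ of $Q$. We put
\[
\xi_Q=\sum_{\bi\in Q^\circ}Y_l\circ T^\bi .
\]

\emph{Step 2: one martingale for all the cells.} The cells of all regions are disjoint dyadic cubes. To compare two of them, take the smallest dyadic cube containing both, and compare lexicographically its two children that contain them. This is the usual Z-order. The cells inside $\{1,\dots,2^s\}^d$ precede all others, so this order lists the cells as a sequence.

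Suppose that $Q'$ precedes $Q=K_l\bk+\{1,\dots,K_l\}^d$. Then $Q'\subset\{\bi:i_j\leq K_lk_j\}$ for some $j$. So $\xi_{Q'}$ is measurable for $\bigvee_j\F^{(j)}_{K_lk_j}$. This $\sigma$-algebra is contained in $T^{-\bi}\W_{\mu_l}$ for every $\bi\in Q^\circ$. Hence $(\xi_Q)$ is a sequence of martingale differences.

We apply the Skorokhod embedding for martingales \cite[Theorem 14.16]{Kallenberg}. On an extension of $\Omega$, it provides a Brownian motion $B$ and consecutive intervals $I_Q$, with stopping times as endpoints, such that $\xi_Q$ is the increment of $B$ on $I_Q$. The length $\tau_Q$ of $I_Q$ satisfies $\E\tau_Q^2\leq4\E\xi_Q^4$. By optional stopping, the variables $\tau_Q-\xi_Q^2$ are martingale differences.

\emph{Step 3: the Gaussian field.} We use the idea of Knight's theorem on orthogonal martingales \cite{Knight}. For a box $R\subset A_l$, let
\[
B^R_t=\sum_{Q\subset R}\int_0^t\ind_{I_Q}\,\mathrm dB,\qquad\tau_R=\sum_{Q\subset R}\tau_Q,\qquad v_R=\sigma_l^2\,\#R .
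\]
The $B^R$ are orthogonal continuous martingales, with $B^R_\infty=\sum_{Q\subset R}\xi_Q$ and $\langle B^R\rangle_\infty=\tau_R$. Let $\rho_R\leq\infty$ be the first time at which $\langle B^R\rangle$ reaches $v_R$. Take i.i.d.\ standard normal variables $z_R$, independent of everything else, and set
\[
G_R=B^R_{\rho_R}+\sqrt{(v_R-\tau_R)^+}\,z_R .
\]
For finitely many reals $u_R$, the martingale $H=\sum u_RB^R_{\cdot\wedge\rho_R}$ has the bounded bracket $\langle H\rangle_\infty=\sum u_R^2\min\{v_R,\tau_R\}$. Integrating the $z_R$ first, we get
\[
\E\exp\Big(\mathrm i\sum u_RG_R+\frac12\sum u_R^2v_R\Big)=\E\exp\Big(\mathrm iH_\infty+\frac12\langle H\rangle_\infty\Big)=1 .
\]
So the $G_R$ are independent centered normal variables with variances $v_R$. After a further extension, we can choose an i.i.d.\ standard normal field $(g_\bi)_{\bi\in\N^d}$ with $\sigma_l\sum_{\bi\in R}g_\bi=G_R$ for every box $R\subset A_l$ and every $l$.

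The martingale $B^R-B^R_{\cdot\wedge\rho_R}$ has total bracket $(\tau_R-v_R)^+$. Integrating the $z_R$ first again, we obtain, for any finite family of boxes and any real $\lambda$,
\begin{equation}\label{eq:error}
\E\exp\Big(\lambda\sum_R(B^R_\infty-G_R)-\frac{\lambda^2}2\sum_R|\tau_R-v_R|\Big)\leq1 .
\end{equation}

\emph{Step 4: the error in one region.} Let
\[
\Delta_l(\bn)=\sum_{\bi\in A_l\cap[\bo,\bn]}(f\circ T^\bi-\sigma g_\bi).
\]
We show that, if $N_l$ is large enough, and whatever the other $N_{l'}$ are,
\begin{equation}\label{eq:region}
\PP\Big\{\sup_\bn|\Delta_l(\bn)|/a_\bn>C2^{-l}\Big\}\leq2^{1-l}.
\end{equation}
Fix $l$, and write $Y=Y_l$ and $K=K_l$. Call an event \emph{negligible} if its probability has a bound that does not involve the other $N_{l'}$ and tends to $0$ as $N_l\to\infty$. Since $\delta_l$ is fixed, we have, as $N_l\to\infty$,
\begin{equation}\label{eq:small}
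\sum_{R\ l\text{-box}}\frac1{\#R}\to0,\qquad\sum_{\bn\in\Gamma_l}\exp(-(d+1)\LL|\bn|)\to0 .
\end{equation}

We start with the times $\tau_R$. Let $\xi$ be the sum of $Y\circ T^\bi$ over $\{\mu_l,\dots,K\}^d$, and let $\mathcal I$ be the $\sigma$-algebra of sets invariant under $K\Z^d$. If $i_j>i_j'$, the translates of $(Y\circ T^\bi)(Y\circ T^{\bi'})$ by the powers of $T_j^K$ are bounded martingale differences. Their averages tend to $0$, so this product has zero conditional mean given $\mathcal I$. By ergodicity of $T$, the sum of $\E[Y^2\circ T^\bi\mid\mathcal I]$ over $\{1,\dots,K\}^d$ is $K^d\sigma_l^2$. Consequently
\[
\big|K^{-d}\,\E[\xi^2\mid\mathcal I]-\sigma_l^2\big|\leq\delta_l\norm Y_\infty^2\leq4^{-l}.
\]
By the multiparameter ergodic theorem \cite[Section 6.1]{Krengel}, the rectangular averages of the bounded variables $\xi^2\circ T^{K\bk}$ converge a.s.\ to $\E[\xi^2\mid\mathcal I]$. A sum over an $l$-box $R$ is an alternating combination of $2^d$ sums over rectangles $[\bo,\bv]$, with $\min\bv\geq N_l$ and $|\bv|\leq(2/\delta_l)^d\#R$. So, outside a negligible event,
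\[
\Big|\sum_{Q\subset R}\xi_Q^2-v_R\Big|\leq2\cdot4^{-l}\#R\qquad\text{for all boxes }R\subset A_l .
\]
The variance of $\sum_{Q\subset R}(\tau_Q-\xi_Q^2)$ is at most $\#R$ times a constant depending on $Y$ and $K$. By Chebyshev's inequality and \eqref{eq:small}, outside a negligible event,
\begin{equation}\label{eq:clock}
|\tau_R-v_R|\leq3\cdot4^{-l}\#R\qquad\text{for all boxes }R\subset A_l .
\end{equation}

Now let $\bn\in\Gamma_l$ and $A=A_l\cap[\bo,\bn]$. This set is a union of boxes. Let $A'$ consist of its points that lie in no core. Then
\[
\sum_{\bi\in A}(Y\circ T^\bi-\sigma g_\bi)=\sum_{R\subset A}(B^R_\infty-G_R)+\sum_{\bi\in A'}Y\circ T^\bi+(\sigma_l-\sigma)\sum_{\bi\in A}g_\bi .
\]
For each of the three terms, the probability that \eqref{eq:clock} holds and the term exceeds $t$ in absolute value is at most $2\exp(-4^lt^2/(6|\bn|))$. For the first term this follows from \eqref{eq:error}. For the second it follows from \eqref{eq:subg}, since $y_l^2\#A'\leq4^{-l}|\bn|$. The third term is normal with variance at most $4^{-l}|\bn|$. By \eqref{eq:small}, outside a negligible event, all three terms are at most $C2^{-l}a_\bn$ in absolute value for all $\bn\in\Gamma_l$.

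A point $\bk$ with $\min\bk>N_l$ lies in an $l$-box. Its corner $\bn\in\Gamma_l$ satisfies $(1-\delta_l)\bn\imd\bk\imd\bn$ and $a_\bn\leq Ca_\bk$. Apply Lemma~\ref{lem:chain} to $\ind_{A_l}(\bi)Y\circ T^\bi$ and to $\ind_{A_l}(\bi)\sigma g_\bi$, with $\alpha=1$, $y=y_l$, $\delta=\delta_l$ and $u^2=(d+1)\LL|\bn|$. Using \eqref{eq:small} once more, we find that, outside a negligible event,
\[
\Big|\sum_{\bi\in A_l\cap[\bo,\bk]}(Y\circ T^\bi-\sigma g_\bi)\Big|\leq C2^{-l}a_\bk\qquad\text{for all }\bk\in\N^d .
\]

It remains to replace $Y$ by $f$. For large $N_l$, with probability at least $1-2^{-l}$, we have $|S_\bv(f-Y)|\leq2^{-l}a_\bv$ whenever $\min\bv\geq N_l$. The set $A_l\cap[\bo,\bk]$ is the difference of the possibly empty rectangles $\prod_j(N_l,k_j]$ and $\prod_j(N_{l+1},k_j]$. The sum of $(f-Y)\circ T^\bi$ over it is a signed combination of at most $2^{d+1}$ sums $S_\bv(f-Y)$, with $\bv\imd\bk$ and $\min\bv\geq N_l$. This proves \eqref{eq:region}, and we fix the $N_l$ accordingly.

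\emph{Step 5: conclusion.} By \eqref{eq:region} and the Borel--Cantelli lemma, almost surely, for all large $l_0$,
\[
\sum_{l\geq l_0}|\Delta_l(\bk)|\leq C2^{-l_0}a_\bn\qquad\text{whenever }\bk\imd\bn .
\]
Let $M'=\sup_\bv a_\bv^{-1}|\sum_{\bi\in[\bo,\bv]}(f\circ T^\bi-\sigma g_\bi)|$. It is a.s.\ finite, by the assumption on $f$ and Theorem~\ref{thm:max} for the Gaussian field. The points of $[\bo,\bk]$ not yet counted are those with $\min\bi\leq N_{l_0}$. The sum over them is a signed combination of at most $2^d$ sums over rectangles $[\bo,\bv]$, with $\bv\imd\bn$ and $\min\bv\leq N_{l_0}$. It is therefore at most $2^dM'(N_{l_0}/\min\bn)^{1/2}a_\bn$ in absolute value. Let $\min\bn\to\infty$, and then $l_0\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

If $\vartheta_m$ does not tend to $0$, replace it by $\min\{\vartheta_m,(\LL m)^{-\gamma}\}$. The series still diverges. So we assume $\vartheta_m\to0$. Let $\beta_r=(\vartheta_{m_r}-\vartheta_{m_{r+1}})/2$. Then
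\[
2^{r\gamma}\vartheta_{m_r}=2\sum_{s\geq r}2^{-(s-r)\gamma}\,2^{s\gamma}\beta_s .
\]
By \eqref{eq:condense} and Young's convolution inequality, $\sum_r(2^{r\gamma}\beta_r)^p=\infty$. Choose $1\leq\kappa_r\leq r$, tending to infinity so slowly that
\[
\pi_r=\kappa_r^{-p}\min\{1,2^{r\gamma}\beta_r\}^p\qquad\text{satisfies}\qquad\sum_{r\geq1}\pi_r=\infty .
\]

\emph{Construction.} Let $\eps_\bi$ consist of the following independent variables. For each $r\geq1$ and $0\leq j\leq d$, there is a priority $U^{r,j}_\bi$, uniform on $[0,1]$, and a mark $w^{r,j}_\bi$. For $j\geq1$ the mark is a symmetric sign. For $j=0$ it equals $1$ with probability $\pi_r$, and $0$ otherwise. Define the windows
\[
V_{r,0}=\{1-m_r,\dots,0\}^d,\qquad V_{r,j}=\{\bi\in V_{r,0}:i_j=0\}\quad(1\leq j\leq d).
\]
Let $\zeta^{r,j}$ be the mark $w^{r,j}_\bi$ at the point of $V_{r,j}$ where $U_\bi^{r,j}$ is smallest. This is the selection rule of min-wise hashing. Put
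\[
X_r=\kappa_r2^{-r\gamma}\prod_{j=0}^d\zeta^{r,j},\qquad X=\sum_{r\geq1}X_r .
\]
The series converges uniformly. For $j\geq1$, the sign $\zeta^{r,j}$ is independent of the $\sigma$-algebra generated by $\F^{(j)}_{-1}$ and the other factors. So $X_r$ and $X$ are bounded orthomartingale differences, and $X_r$ has range $m_r$. Since $\norm{X_r}_p\leq\beta_r$, and $X_r^{[m]}=X_r$ when $m_r\leq m$,
\[
\norm{X-X^{[m]}}_p\leq2\sum_{r:\,m_r>m}\beta_r\leq\vartheta_m .
\]

\emph{One component.} Let $r$ be large, $s_r=\lfloor\frac16\log_2m_r\rfloor$ and $N=4^{s_r}\leq m_r^{1/3}$. The windows $\bi+V_{r,0}$, $\bi\in\{1,\dots,N\}^d$, all select the same point if the least priority of their union lies in their intersection. This fails with probability at most $2dN/m_r$. For given $j\geq1$ and $t\leq N$, the same holds for the windows $\bi+V_{r,j}$ with $i_j=t$. Hence, on an event that depends only on the priorities and has probability at least $1-CN^2/m_r$,
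\[
X_r\circ T^\bi=\kappa_r2^{-r\gamma}\,w\,\zeta^1_{i_1}\cdots\zeta^d_{i_d}\qquad\text{for }\bi\in\{1,\dots,N\}^d .
\]
Given the priorities, $w$ and the signs $\zeta^j_t$ are independent, the signs are symmetric, and $w=1$ with probability $\pi_r$.

For $s_r\leq s<2s_r$, the sum of $\zeta^1_{i_1}\cdots\zeta^d_{i_d}$ over the cube $(2^s,2^{s+1}]^d$ is a product of $d$ independent sums of $2^s$ signs. By Stirling's formula, such a sum exceeds $u2^{s/2}$ with probability at least $e^{-Cu^2}$, for $1\leq u\leq2^{s/2}/C$. Take $u=c\sqrt{\log s_r}$, with $c=c(d)$ small. Then all $d$ sums exceed $u2^{s/2}$ with probability at least $s_r^{-1/2}$. These events are independent for the $s_r$ values of $s$, so one of them occurs with probability tending to $1$.

The sum over the cube is an alternating combination of the $S_\bv(X_r)$, $\bv\in\{2^s,2^{s+1}\}^d$. Both $\log s_r$ and $\LL|\bv|$ are comparable to $2^r$. For large $r$, we conclude that with probability at least $\pi_r/2$ there is $\bv$ with $\min\bv\geq2^{s_r}$, $\max\bv\leq2\min\bv$ and
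\begin{equation}\label{eq:large}
|S_\bv(X_r)|\geq c\,\kappa_r|\bv|^{1/2}(\LL|\bv|)^{d/2-\gamma}.
\end{equation}

\emph{The sum.} Let $\mathsf q_N(f)$ be the supremum of $|S_\bv(f)|\,|\bv|^{-1/2}(\LL|\bv|)^{\gamma-d/2}$ over the $\bv$ with $\min\bv\geq N$ and $\max\bv\leq2\min\bv$. The fields $(X_r\circ T^\bi)_\bi$ are independent and symmetric. By the second Borel--Cantelli lemma, \eqref{eq:large} occurs for infinitely many $r$. So $\sup_r\mathsf q_N(X_r)=\infty$ a.s.\ for every $N$.

We finish with L\'evy's reflection argument. Fix $t$, and consider the event that $r$ is the first index with $\mathsf q_N(X_r)>t$. Changing the signs of all the other components preserves this event and the joint law, and turns $X$ into $2X_r-X$. On this event, one of $\mathsf q_N(X)$ and $\mathsf q_N(2X_r-X)$ exceeds $t$. Summing over $r$ gives $\PP\{\mathsf q_N(X)>t\}\geq1/2$ for all $N$ and $t$. Thus $\lim_N\mathsf q_N(X)=\infty$ with probability at least $1/2$. Each $\mathsf q_1(X_r)$ is a.s.\ finite by Theorem~\ref{thm:max}, so this is a tail event of the independent components. It has probability $1$. \qed

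\subsection{Proofs of the results of Section~\ref{sec:app}}

We first show that, for a bounded orthomartingale difference $Y$ of finite range,
\begin{equation}\label{eq:shift}
\Lambda(Y\circ T^\bk-Y)=0\quad\text{a.s.}\qquad(\bk\in\Z^d).
\end{equation}
By telescoping and stationarity, we may take $\bk=\be_j$. Then $S_\bn(Y\circ T_j-Y)$ is the difference of the sums over two faces of thickness one. Hence
\[
|S_\bn(Y\circ T_j-Y)|\leq n_j^{-1/2}\big(M(Y)\circ T_j^{n_j}+M(Y)\big)\,a_\bn .
\]
Theorem~\ref{thm:max} with $p=3$ shows that $M(Y)\in\mathbb L^2$. So $M(Y)\circ T_j^s=o(\sqrt s)$ a.s., which proves \eqref{eq:shift}.

\begin{proof}[Proof of Theorem~\ref{thm:hannan}]
By \eqref{eq:approx}, $\E M(f)\leq C\sum_\bk\mathcal N_p(X_\bk)<\infty$. Given $\eta>0$, \eqref{eq:approx} also provides a finite set $F$ and bounded orthomartingale differences $Y_\bk$ of finite range with
\[
\sum_{\bk\notin F}\mathcal N_p(X_\bk)+\sum_{\bk\in F}\big(\E M(X_\bk-Y_\bk)+\norm{X_\bk-Y_\bk}_2\big)\leq\eta .
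\]
Let $Y=\sum_{\bk\in F}Y_\bk$. Then $|\norm Y_2-\sigma|\leq\eta$, and $\E\Lambda(f-Y)\leq C\eta$ by \eqref{eq:shift}. Apply Proposition~\ref{prop:coupling}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wu}]
Let $\M_\bk$ be generated by the $\eps_\bi$ with $\bi$ lexicographically at most $\bk$. We claim that every lexicographic difference $D$ satisfies
\begin{equation}\label{eq:lex}
\E M(D)\leq C\norm D_p .
\end{equation}
Assume $\norm D_p=1$ and fix $2<p'<p$. Put
\[
U=D^2+\E[D^2\mid\M_{-\be_d}],\qquad E=\Big\{\sup_\bn|\bn|^{-1}S_\bn(U^{p'/2})\leq y^{p'}\Big\}.
\]
The maximal ergodic inequality in $\mathbb L^{p/p'}$, iterated $d$ times, gives $\PP(E^c)\leq Cy^{-p}$. On $E$, H\"older's inequality gives
\[
\sum_{\bi\in A}U\circ T^\bi\leq y^2|\bn|^{1-\alpha}(\#A)^\alpha\qquad\text{for }A\subset[\bo,\bn],\quad\alpha=1-2/p' .
\]
By \eqref{eq:BT}, condition \eqref{eq:subg} holds for $\zeta_\bi=D\circ T^\bi$. Apply Lemma~\ref{lem:chain} at each dyadic $\bn$, with $\delta=1$ and $u=y\sqrt{\LL|\bn|}$. For $y^2\geq2(d+1)$, \eqref{eq:sum} yields
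\[
\PP\{M(D)>Cy^2\}\leq Cy^{-p}+Ce^{-y^2/2}.
\]
Since $p>2$, this proves \eqref{eq:lex}.

Let $\Pi_\bk=\E[\,\cdot\mid\M_\bk]-\E[\,\cdot\mid\M_{\bk-\be_d}]$. These are mutually orthogonal projections. Call a function \emph{local} if it depends on finitely many $\eps_\bi$. A centered local $h\in\mathbb L^2$ equals $\sum_\bk\Pi_\bk h$ by telescoping. By density, so does every centered $h\in\mathbb L^2$. Put $\norm h_*=\sum_\bk\norm{\Pi_\bk h}_p$. Each $\Pi_\bk h$ is a translate of a lexicographic difference, so
\begin{equation}\label{eq:star}
\E M(h)\leq C\norm h_*,\qquad\norm{S_\bn(h)}_2\leq|\bn|^{1/2}\norm h_* .
\end{equation}
As in \cite{EVW}, $\Pi_\bk f=\E[f-f^{*\bk}\mid\M_\bk]$, whence $\norm f_*\leq\sum_\bk\delta_{\bk,p}<\infty$.

Given $\eta>0$, choose a large finite set $F$, and then a bounded local $f'$ close to $f$ in $\mathbb L^p$. The function $h=\sum_{\bk\in F}\Pi_\bk f'$ is bounded, local and centered, and we can ensure $\norm{f-h}_*\leq\eta$. Telescoping in each direction gives a finite expansion $h=\sum_\bk Y_\bk\circ T^\bk$, where $Y_\bk=P(h\circ T^{-\bk})$. The $Y_\bk$ are bounded local orthomartingale differences, so they have finite range. Let $Y=\sum_\bk Y_\bk$.

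By \eqref{eq:shift}, $\Lambda(h-Y)=0$, and hence $\E\Lambda(f-Y)\leq C\eta$. Orthogonality of the translates of each $Y_\bk$ gives $\norm{S_\bn(h-Y)}_2=o(|\bn|^{1/2})$ as $\min\bn\to\infty$. By \eqref{eq:star}, all limit points of $|\bn|^{-1/2}\norm{S_\bn(f)}_2$ are then within $\eta$ of $\norm Y_2$. As $\eta$ is arbitrary, the limit $\sigma$ exists and $|\norm Y_2-\sigma|\leq\eta$. Since $M(f)<\infty$ by \eqref{eq:star}, Proposition~\ref{prop:coupling} applies.
\end{proof}

\end{document}
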